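\documentclass[runningheads]{llncs}
\usepackage{amssymb}
\usepackage{amsmath}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\m}{\mathfrak{m}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}
\title{Stationary analysis of long tandem lines subject to global breakdowns: the exact rate of return to product form}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Long tandem lines subject to global breakdowns}
\institute{}
\maketitle

\begin{abstract}
We consider a stable line of $n$ exponential stations subject to global breakdowns, possibly preceded by a fixed cell of coupled processors. The service rates may differ, but they are bounded, and bounded away from the arrival rate $\lambda$. Such a network has in general no product form. We determine the leading error of the product form far from the entrance. For any fixed number of stations at the end of the line, the stationary probability of each fixed state equals $\pi(\lambda)+\varepsilon_n\pi''(\lambda)+o(n^{-2/3})$, where $\pi$ is Jackson's formula. The coefficient $\varepsilon_n$ is the same for all states. It is given explicitly in terms of the Airy$_2$ process, and it is positive and of exact order $n^{-2/3}$ when jobs keep arriving during repairs. The mean queue length has the same expansion. The result holds for every stationary input that satisfies a functional central limit theorem and matching moment bounds, and $\varepsilon_n$ vanishes only when the asymptotic index of dispersion equals one. The proof shows that the $n^{1/3}$ correction to the mean population of the line depends smoothly on the parameters, and obtains local probabilities by differentiating it.
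\end{abstract}

\section{Introduction}
A failure that stops every station of a production line, while orders continue to come in, makes the queues dependent. With two stations the stationary distribution can still be found from a boundary value problem, even if the processors are coupled. This was done by Dimitriou \cite{dim}, who asks in his conclusion for results on networks with more nodes and for a comparison with the available approximations.

The simplest of these approximations replaces each unreliable server by a slower reliable one, and so replaces the network by a Jackson network. How wrong is it at the $n$th station? The servers are exponential, and each of them removes part of the burstiness caused by the failures. If every station removed a fixed fraction, the error would decay geometrically in $n$.

We show that the error decays like $n^{-2/3}$, and we find its leading term. To this order, the breakdowns affect all local probabilities through one number. If $\pi(\lambda)$ is the product-form probability of a state at arrival rate $\lambda$, then the true probability is $\pi(\lambda)+\varepsilon_n\pi''(\lambda)$. In other words, the stations behave as a Jackson network whose arrival rate is random with variance $2\varepsilon_n$. The formula also covers inputs that are more regular than Poisson, for which this ``variance'' is negative.

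\subsection{Related work}
Two-node networks with breakdowns or with coupled processors are solved in \cite{mik,res,dim}. For larger networks there are approximations, based on a reduced work rate \cite{vin} or on propagating a variability parameter from node to node \cite{qna}. The recursion of \cite{qna} predicts geometric decay along a line of exponential servers. The simulations in \cite{sw} showed that it can be far off.

Mountford and Prabhakar \cite{mp} proved the conjecture of Reiman and Simon that a stable ergodic input converges to a Poisson process along a line of identical exponential servers. Their argument gives no rate. We know of no earlier determination of the rate for the queue lengths.

Queues in series are equivalent to last passage percolation and to the totally asymmetric exclusion process (TASEP); see \cite{gw}. Chhita, Ferrari and Spohn \cite{cfs} found the limit law of the TASEP height function for homogeneous random initial data (see also \cite{clw}). This is the closest earlier result, and our constant is the mean of their law. Part (iii) of Theorem~\ref{th} is the counterpart of their theorem for means and unequal rates. On scaling grounds, Krug and Meakin \cite{km} predicted a correction of order $t^{-2/3}$ to the speed of a growing interface, which corresponds to part (ii). A limit theorem for the height does not imply this prediction, because its error $o(n^{1/3})$ is far larger than the term sought.

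Our determinant is a variant of the hitting-time formula of Matetski, Quastel and Remenik \cite{mqr}. We derive it from transition probabilities of the type found in \cite{sch,rs,dw}. The representation of the input as a moving wall appears in \cite{bbf}, and we use one convergence result from that paper.

\subsection{Our contribution}
\paragraph{Applications} The expansion corrects the reduced work-rate approximation at the downstream stations of a long assembly or transmission line. When the input is burstier than Poisson, it shows that the approximation underestimates the mean queue length at every sufficiently distant station. The total shortfall along the line grows like $n^{1/3}$. A cell of coupled processors at the entrance has no effect on the leading term, whatever its sharing proportions.

\paragraph{Fundamental contribution} The main step is to prove that the $n^{1/3}$ term in the mean population can be differentiated any number of times. We approximate it by Fredholm determinants that are analytic in the parameters. The available bounds on these determinants are very large, but at admissible parameter values they are probabilities. Markov's inequality for polynomials turns these two facts into uniform bounds on derivatives. The argument is modelled on Bernstein's inverse theorem in approximation theory, and it resembles the polynomial method of \cite{cgtv}. Local probabilities are then extracted by power series expansion in the parameters of a few auxiliary service rounds.

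Section~\ref{sec:mod} describes the model and states the results. Section~\ref{sec:det} introduces the auxiliary rounds and the determinant. The total population is treated in Section~\ref{sec:tot}, and its smoothness in Section~\ref{sec:smooth}. Section~\ref{sec:loc} completes the proof, and Section~\ref{sec:ex} gives examples. Three lemmas are proved in the appendices.

\section{The model and the main results}\label{sec:mod}
Jobs visit stations $1,2,\ldots,n$ in this order. Station $i$ has an unlimited buffer and its own FIFO exponential server of rate $\nu_i$. Before station 1 there may be a \emph{front cell}, consisting of a fixed number of exponential stations in series. These share one unit of capacity among the nonempty ones in fixed positive proportions. A cell of two stations is the network of \cite{dim}.

While the network operates, it fails at rate $\gamma>0$. All service then stops for an exponential time of rate $\tau$. The Poisson arrival rate is $\lambda_0$ during operation and $\lambda_1$ during repair.

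Delete the repair periods from the time axis. In the remaining \emph{operating time} the servers are reliable. The input consists of single jobs at rate $\lambda_0$ and of batches at rate $\gamma$, and the batch size is geometric on $\{0,1,\ldots\}$ with mean $\lambda_1/\tau$. Its rate and its index of dispersion are
\begin{equation}\label{par}
\lambda=\lambda_0+\frac{\gamma\lambda_1}{\tau},\qquad c_a^2=1+\frac{2\gamma\lambda_1^2}{\tau^2\lambda}.
\end{equation}
The reduced work-rate approximation is the Jackson line with loads $\lambda/\nu_i$. We assume that the load of the front cell is less than one, and that
\begin{equation}\label{rates}
0<\lambda<\nu_-\leq\nu_i\leq\nu_+<\infty\quad\text{for all } i.
\end{equation}

We shall treat a reliable line with a general input. Let the arrivals to station 1 form a stationary point process on $\mathbb R$, with batches allowed, which is independent of the servers $1,\ldots,n$. Let $A(t)$ count the arrivals in $[-t,0)$. We assume:
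\begin{itemize}
\item[(A1)] $\big\|\sup_{0\le s\le t}|A(s)-\lambda s|\big\|_q\le C_q(1+t)^{1/2}$ for all $q\geq1$ and $t\ge0$.
\item[(A2)] As $T\to\infty$, the process $(\lambda T)^{-1/2}(A(Ts)-\lambda Ts)$ converges weakly, uniformly on compact sets, to $c_aB(s)$. Here $B$ is standard Brownian motion and $c_a\ge0$.
\end{itemize}
Let $Q_i$ be the number of jobs at station $i$ at time 0, in the stationary regime obtained by starting empty in the remote past. Put $X_n=Q_1+\cdots+Q_n$.

Let $\mathcal A$ be the Airy$_2$ process, independent of a two-sided $B$, and define
\begin{gather*}
\m(c)=\E\sup_{x\in\mathbb R}\big\{\sqrt2\,c\,B(x)+\mathcal A(x)-x^2\big\},\\
\sigma_n=\sum_{i=1}^n\frac{\nu_i}{(\nu_i-\lambda)^3},\qquad
\varepsilon_n=\frac{\m(c_a)}{6}\Big(\frac{\lambda}{\sigma_n}\Big)^{2/3}.
\end{gather*}
By (\ref{rates}), $\sigma_n$ is of exact order $n$. For $x\in\mathbb Z_+^k$, the product form of the last $k$ stations at arrival rate $z$ is
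\[
\pi_{n,x}(z)=\prod_{i=1}^k\Big(1-\frac{z}{\nu_{n-k+i}}\Big)\Big(\frac{z}{\nu_{n-k+i}}\Big)^{x_i}.
\]

\begin{theorem}\label{th}
Assume (\ref{rates}), (A1) and (A2). Fix $k\geq 1$ and $x\in\mathbb Z_+^k$. As $n\to\infty$, uniformly over all choices of service rates in $[\nu_-,\nu_+]$,
\begin{align*}
\text{\rm(i)}\quad&\P\big((Q_{n-k+1},\ldots,Q_n)=x\big)=\pi_{n,x}(\lambda)+\varepsilon_n\pi_{n,x}''(\lambda)+o(n^{-2/3}),\\
\text{\rm(ii)}\quad&\E Q_n=\frac{\lambda}{\nu_n-\lambda}+\varepsilon_n\frac{2\nu_n}{(\nu_n-\lambda)^3}+o(n^{-2/3}),\\
\text{\rm(iii)}\quad&\E X_n=\sum_{i=1}^n\frac{\lambda}{\nu_i-\lambda}+\m(c_a)(\lambda^2\sigma_n)^{1/3}+o(n^{1/3}).
\end{align*}
Moreover, $\m(c_a)$ is negative for $c_a<1$, zero for $c_a=1$ and positive for $c_a>1$.
\end{theorem}

\begin{corollary}\label{cor}
For the stable line with global breakdowns satisfying (\ref{rates}), with or without a front cell, (i)--(iii) hold in real time with the parameters (\ref{par}). If $\lambda_1>0$, then $\varepsilon_n$ is positive and of exact order $n^{-2/3}$.
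\end{corollary}
\begin{proof}
In operating time the external input is compound Poisson with exponential moments, so it satisfies (A1) and (A2). The output of the cell over an interval differs from its input by the change in the cell's population. The cell is work conserving, so its population is at most the number of jobs in the current busy period of a stable batch $M/G/1$ queue. This number has all moments. Dividing time into unit intervals, we see that the maximal population over an interval of length $t$ has $q$-norm $O((1+t)^{1/q})$ for every $q$. Hence the input to station 1 satisfies (A1) and (A2), with the same $\lambda$ and $c_a$.

Stations $2,\ldots,n$ are frozen during repairs, and the failure epochs are Poisson in operating time. Their joint law is therefore the same in real time, in either mode, as in operating time. Station 1 changes (iii) by $O(1)$ at most.\qed
\end{proof}

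Below, $c$ and $C$ are positive constants that may change from line to line. They may depend on the input, on $\nu_\pm$, on the integer $r$ introduced later and on their subscripts, but not on the individual rates or the length of the line.

\section{Sweeps and a Fredholm determinant}\label{sec:det}
A \emph{sweep} with parameter $p\ge0$ visits the stations $1,\ldots,n$ in order. At station $i$ it tosses a coin with success probability $p\nu_i/(1+p\nu_i)$. On a success, the first job present moves on, if there is one. Station 1 has an unlimited supply of jobs during the sweeps. Apply finitely many sweeps, with parameters $p_\ell$, to the state at time 0. Let $X$ be $X_n$ minus the number of jobs that leave station $n$ during these sweeps.

Let $S_i$ count the potential services of station $i$. These are Poisson points before time 0 and the successful coins afterwards. The cumulative departures satisfy
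\[
D_i(t)=\inf_{s\le t}\{D_{i-1}(s)+S_i(s,t]\},
\]
where $D_0$ is the cumulative input and $s\le0$ is required for $i=1$. Iterating and reversing time gives
\begin{equation}\label{var}
X=\sup_{t\ge0}\{A(t)-L(t)\}.
\end{equation}
Here $L(t)$ is the minimum of $\sum_iS_i(s_{i-1},s_i]$ over all $-t=s_0\le s_1\le\cdots\le s_n$, with $s_n$ the time of the last sweep, or $s_n=0$ if there is none. We take $L$ right-continuous.

Reading this minimum with the stations in reverse order identifies $L$ with the last particle $y_n$ of a TASEP $y_1>\cdots>y_n$. Particle $i$ starts at $n-i$ and has rate $\mu_i=\nu_{n+1-i}$. The particles first undergo the sweeps, in reverse order. In each sweep, particles $1,\ldots,n$ in turn attempt one step with probability $p\mu_i/(1+p\mu_i)$. They then move in continuous time $t\geq0$. The process $L$ is independent of $A$.

Define
\begin{gather}
H(z)=\sum_{i=1}^n\frac{z}{\nu_i-z}-\sum_\ell\frac{p_\ell z}{1+p_\ell z},\qquad t_0=H'(\lambda),\qquad x_0=\lambda t_0-H(\lambda),\notag\\
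G(u)=-\int_\lambda^{\lambda e^u}\big[H(z)-H(\lambda)-H'(\lambda)(z-\lambda)\big]\frac{dz}{z}.\label{G}
\end{gather}
Let $0\le W\le t_0$. A \emph{wall} is a nondecreasing, right-continuous function $\omega:[-W,W]\to\mathbb Z$. Let $S$ be a two-sided Poisson process of rate $\lambda$ with $S(0)=0$. Put $\bar S(t)=S(t)-\lambda t$ and $M=\max_{|t|\le W}(\omega(t)-S(t))$. For a fixed wall, set
\[
\Xi(u,v)=e^{-\lambda W(e^u-1-u)-\lambda W(e^v-1-v)}\;\E\, e^{(v-u)M-u\bar S(-W)+v\bar S(W)}.
\]

We use two contours. Let $\Gamma_-$ be the image under $z\mapsto\log(z/\lambda)$ of a counterclockwise loop around 0 in $\{|z|<\lambda\}$. Let $\Gamma_+$ be the image of a clockwise loop around $[\nu_-,\nu_+]$ in $\{|z|>\lambda,\ \re z>0\}$. Each loop is cut at its real point farthest from $\lambda$, and $G$ is continued along it.

\begin{lemma}\label{lem:det}
{\rm(a)} For $t>0$, the sequence $k\mapsto\P(L(t)\ge k)$ is log-concave.

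{\rm(b)} For every wall $\omega$ and every integer $k$,
\[
\P\big(L(t_0+t)\ge\omega(t)-k\text{ for all }|t|\le W\big)=\det(I-\K)_{\ell^2(\mathbb Z_+)},
\]
where
\begin{equation}\label{K}
\K(l,l')=\int_{\Gamma_-}\!\int_{\Gamma_+}e^{G(u)-G(v)+(u-v)(x_0+k)}\,\frac{\Xi(u,v)}{e^{v-u}-1}\,e^{lu-l'v}\,\frac{dv\,du}{(2\pi i)^2}.
\end{equation}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:det}.\qed
\end{proof}

\section{The total population}\label{sec:tot}
We embed the line in a family. Fix $r\ge1$, let $N$ be large, and put $h=N^{1/3}$. Take the stations $\nu_1,\ldots,\nu_N$, followed by $N\theta_1$ stations of rate $\nu_{N+1}$. Apply $N\theta_2$ copies of a block of $r$ sweeps with parameters $p=(p_1,\ldots,p_r)$. With $\theta=(\theta_1,\theta_2,p)$, the function $H$ becomes
\[
H_\theta(z)=\sum_{i=1}^N\frac z{\nu_i-z}+\frac{N\theta_1z}{\nu_{N+1}-z}-N\theta_2J_p(z),\qquad J_p(z)=\sum_{\ell=1}^r\frac{p_\ell z}{1+p_\ell z}.
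\]
For small real $\theta$, both $H_\theta'$ and $H_\theta''$ lie between $cN$ and $CN$ near $\lambda$. Thus
\[
b(\theta)=\big(\lambda^2H_\theta''(\lambda)/2N\big)^{1/3}
\]
is bounded below, and its derivatives of each order are bounded uniformly in $N$.

Replace $x_0+k$ by $h\kappa$ in (\ref{K}), and call the resulting determinant $\Phi(\theta,\kappa;\omega)$. It makes sense for complex $\theta$ and $\kappa$. We compare it with the determinant $\Phi^*(\kappa;\omega)$ of a \emph{homogeneous line}. This line has no sweeps, and it has $n^*$ stations of rate $\nu_-$, where $n^*$ is the integer nearest to $H_\theta''(\lambda)(\nu_--\lambda)^3/2\nu_-$. Its value of $H''(\lambda)$ is $H''_\theta(\lambda)+O(1)$.

\begin{lemma}\label{lem:ker}
There is $\eta_0>0$ such that the following hold for all large $N$. Let $R\ge1$ and $W\le Rh^2$, and let the wall satisfy $|\omega(t)-\lambda t|\le Rh$. Let $|\theta|_\infty\le\eta_0$.
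\begin{itemize}
\item[{\rm(a)}] $\Phi$ is analytic in $(\theta,\kappa)$, and $|\Phi|\le\exp(CR^{12})$ for $|\kappa|\le4R$.
\item[{\rm(b)}] $|1-\Phi|\le C_Re^{-2\kappa}$ for real $\kappa\ge0$.
\item[{\rm(c)}] If $\theta$ is real, $|\kappa|,|\kappa^*|\le4R$ and $|\kappa-\kappa^*|\le1/h$, then
$|\Phi(\theta,\kappa;\omega)-\Phi^*(\kappa^*;\omega)|\le C_R/h$.
\end{itemize}
The constants are uniform for $\lambda$ in a compact subinterval of $(0,\nu_-)$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:ker}.\qed
\end{proof}

Let $\mathcal Q=[0,\eta]^{r+2}$, where $\eta\le\eta_0/2$ is fixed in Lemma~\ref{lem:tail}. Call $\theta\in\mathcal Q$ \emph{admissible} if $N\theta_1$ and $N\theta_2$ are integers. For such $\theta$, and for $s\ge-t_0/h^2$, put
\begin{align*}
Y(s)&=h^{-1}\big[x_0+\lambda h^2s-L(t_0+h^2s)\big],\\
\bar A(s)&=h^{-1}\big[A(t_0+h^2s)-A(t_0)-\lambda h^2s\big].
\end{align*}
Let $Z$ be the supremum of $Y+\bar A$, and let $Z_R$ be its supremum over $|s|\le R$. Write $X_\theta$ for the variable $X$ of this line. By (\ref{var}), $X_\theta=A(t_0)-x_0+hZ$. Since $\E A(t_0)=\lambda t_0$,
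\begin{equation}\label{F}
\E X_\theta=H_\theta(\lambda)+hF(\theta),\qquad\text{where } F(\theta)=\E Z.
\end{equation}

The variable $Z_R$ takes values in the lattice $\Lambda_\theta=(x_0+\mathbb Z)/h$. Take the wall $\omega(t)=A(t_0+t)-A(t_0)$ and $W=Rh^2\le t_0$. Lemma~\ref{lem:det} gives
\begin{equation}\label{cdf}
\P(Z_R\le\kappa)=\E\,\Phi(\theta,\kappa;\omega),\qquad\kappa\in\Lambda_\theta.
\end{equation}
By stationarity, the law of $\omega$ does not depend on $\theta$. By (A1),
\begin{equation}\label{wall}
\Big\|\sup_{|s|\le T}|\bar A(s)|\Big\|_q\le C_q\sqrt T,\qquad T\ge1.
\end{equation}

\begin{lemma}\label{lem:weak}
Fix $R\ge0$. Let $N\to\infty$, with any choice of rates and of admissible $\theta$ such that $b(\theta)\to b$. Then
\[
Z_R\Rightarrow b\sup_{|x|\le\lambda R/2b^2}\big\{\sqrt2\,c_aB(x)+\mathcal A(x)-x^2\big\}.
\]
\end{lemma}
\begin{proof}
We use Proposition 2.9 of \cite{bbf}, which in our notation reads as follows. For a homogeneous line whose length tends to infinity, and with $g=(\lambda^2H''(\lambda)/2)^{1/3}$,
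\[
g^{-1}\big[x_0+2g^2x-L(t_0+2g^2x/\lambda)\big]\Rightarrow\mathcal A(x)-x^2,
\]
weakly and uniformly on compact sets. Together with (A2) and the independence of $A$ and $L$, this proves the claim for the homogeneous line attached to $\theta$.

Now apply (\ref{cdf}) to both lines. By (\ref{wall}), the wall lies within $R'h$ of $\lambda t$ outside an event of probability $O_R(1/R')$. For such walls, Lemma~\ref{lem:ker}(c) shows that the two conditional distribution functions differ by $O_{R'}(1/h)$ on $[-R',R']$. Let $N\to\infty$ and then $R'\to\infty$.\qed
\end{proof}

\begin{lemma}\label{lem:tail}
If $\eta$ is small enough, then for all large $N$, all admissible $\theta$ and all $q,R\ge1$,
\[
\E\big(|Z_0|^q+|Z|^q\big)\le C_q,\qquad\P(Z\ne Z_R)\le C_qR^{-q}.
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:tail}.\qed
\end{proof}

Since $Z_0\le Z_R\le Z$, the variables $Z_R$ are uniformly integrable, and $\E|Z-Z_R|\le C_qR^{-q}$. Take expectations in Lemma~\ref{lem:weak} and let $R\to\infty$. We find that $\m(c_a)$ is finite and that
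\begin{equation}\label{first}
F(\theta)-\m(c_a)b(\theta)\to0,
\end{equation}
uniformly in the rates and in admissible $\theta$. At $\theta=0$, this is Theorem~\ref{th}(iii).

\section{Smooth dependence on the parameters}\label{sec:smooth}
Adding one station changes $\theta$ by only $1/N$, so (\ref{first}) says nothing yet about $\E Q_N$. The following theorem fills this gap. We write $O(N^{-\infty})$ for a quantity that is $O(N^{-q})$ for every $q$.

\begin{theorem}\label{th:smooth}
Under the assumptions of Theorem~\ref{th}, there are polynomials $\tilde F=\tilde F_N$ such that $F-\tilde F=O(N^{-\infty})$ at the admissible points, and
\[
\sup_{\mathcal Q}\big|\partial^\alpha\big(\tilde F-\m(c_a)b\big)\big|\to0\quad\text{for every multi-index }\alpha.
\]
Both statements are uniform in the rates.
\end{theorem}
\begin{proof}
Let $P$ be a polynomial of degree at most $D$ on a fixed box, and let $\|\cdot\|$ be the supremum norm. Markov's inequality gives $\|\partial_iP\|\le CD^2\|P\|$. Suppose that a subset $\mathcal G$ of the box is $\delta$-dense, and that $\delta D^2$ is small. Then $\|P\|\le\sup_{\mathcal G}|P|+\frac12\|P\|$, and hence
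\begin{equation}\label{markov}
\|\partial^\alpha P\|\le C_\alpha D^{2|\alpha|}\sup_{\mathcal G}|P|.
\end{equation}

\emph{Step 1: the distribution function.} Let $1\le R\le N^{1/100}$, and let $\mathcal E_R$ be the event $\sup_{|s|\le R}|\bar A(s)|\le R$. By (\ref{wall}), its complement has probability at most $C_qR^{-q}$. The law of $\omega$ is fixed, so Lemma~\ref{lem:ker}(a) shows that $\E[\Phi(\theta,\kappa;\omega);\mathcal E_R]$ is analytic and bounded by $\exp(CR^{12})$ on the polydisc $|\theta|_\infty<\eta_0$, $|\kappa|<4R$.

Let $P_R(\theta,\kappa)$ be its Taylor polynomial of total degree $D=\lceil C'R^{12}\rceil$. If $C'$ is large, the Taylor error is at most $e^{-R}$ on the polydisc of half the size. So by (\ref{cdf}),
\begin{equation}\label{PR}
|P_R(\theta,\kappa)-\P(Z_R\le\kappa)|\le C_qR^{-q}
\end{equation}
for admissible $\theta$ and $\kappa\in\Lambda_\theta\cap[-2R,2R]$.

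In particular, $|P_R|\le C$ at these points. In the coordinates $(\theta,\kappa/R)$ they are $C/h$-dense in $\mathcal Q\times[-2,2]$. Also $D^2/h\le CN^{24/100-1/3}\to0$. Therefore (\ref{markov}) gives
\begin{equation}\label{dP}
|\partial_\kappa^jP_R|\le C_jD^{2j}\quad\text{on }\mathcal Q\times[-2R,2R].
\end{equation}

\emph{Step 2: the mean.} Choose a smooth function $\chi$ supported in $[-1,1]$ and equal to 1 on $[-\frac12,\frac12]$. Put
\[
\chi_R(\kappa)=\kappa\chi(\kappa/R),\qquad e_R(\kappa)=h\big[\chi_R(\kappa)-\chi_R(\kappa+1/h)\big].
\]
The function $e_R$ is supported in $[-2R,2R]$. It is bounded, as is each of its derivatives, uniformly in $R$ and $N$. By Lemma~\ref{lem:tail} and summation by parts,
\[
F(\theta)=\E\chi_R(Z_R)+O(R^{-q})=\frac1h\sum_{\kappa\in\Lambda_\theta}e_R(\kappa)\,\P(Z_R\le\kappa)+O(R^{-q}).
\]
By (\ref{PR}), we may replace the probability by $P_R$. Next we replace the sum by an integral. By Poisson summation and (\ref{dP}), the error is at most $C_jR(D^2/h)^j$ for every $j\ge2$, and so it is $O(N^{-\infty})$. Hence
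\[
F_R(\theta)=\int e_R(\kappa)P_R(\theta,\kappa)\,d\kappa
\]
is a polynomial of degree at most $CR^{12}$, and $|F-F_R|\le C_qR^{-q}$ at all admissible points, for every $q$.

\emph{Step 3: summing over scales.} Let $R_*$ be the largest power of 2 not exceeding $N^{1/100}$, and put $\tilde F=F_{R_*}$. Then $F-\tilde F=O(N^{-\infty})$ at the admissible points. These points are $C/N$-dense in $\mathcal Q$. So for $2R\le R_*$, (\ref{markov}) gives
\[
\|\partial^\alpha(F_{2R}-F_R)\|\le C_{\alpha,q}R^{24|\alpha|-q}.
\]
In the same way, $\|\partial^\alpha F_1\|\le C_\alpha$. Take $q>24|\alpha|$ and sum over $R=1,2,4,\ldots,R_*/2$. This yields $\|\partial^\alpha\tilde F\|\le C_\alpha$.

Thus the derivatives of each order of $\tilde F-\m(c_a)b$ are uniformly bounded. By (\ref{first}), this function tends to zero uniformly on $\mathcal Q$. By the Arzel\`a--Ascoli theorem, so does each of its derivatives.\qed
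\end{proof}

\section{The queue lengths: power series in the sweep parameters}\label{sec:loc}
Let $\Delta_N(p)$ be the expected number of jobs that leave the line $\nu_1,\ldots,\nu_N$ during one block of $r$ sweeps. The next lemma says that its Taylor coefficients at $p=0$ determine the local law.

\begin{lemma}\label{lem:schur}
Fix $k$ and $x\in\mathbb Z_+^k$. There are integers $r$ and $N_0$ such that, for $N>N_0$ and every input,
\[
\P\big((Q_{N-k+1},\ldots,Q_N)=x\big)=a_x+\mathcal D\Delta_N.
\]
Here $a_x$ is a constant, and $\mathcal D$ is a linear combination of the derivatives of order at most $N_0$ at $p=0$. Its coefficients are continuous functions of the last $N_0$ service rates, and they depend neither on $N$ nor on the input.
\end{lemma}
\begin{proof}
Let $d=(d_1\ge\cdots\ge d_m\ge1)$ be a partition, and put $|d|=\sum_id_i$. Let $E_d$ be the event that the $m$ jobs nearest to the exit still need $d_1,\ldots,d_m$ services. Jobs from the unlimited supply need $N$ services.

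Given $E_d$, let $g_d(p)$ be the probability that all these $m$ jobs leave during the block. By FIFO, it depends only on $d$, $p$ and the last $d_1$ rates. At most $r$ jobs can leave, so
\begin{equation}\label{exp}
\Delta_N(p)=\sum_d\P(E_d)\,g_d(p),
\end{equation}
where $d$ runs over the nonempty partitions with at most $r$ parts and with $d_1\leq N$.

At least $|d|$ successful coins are needed for the $m$ jobs to leave. Consider a set of exactly $|d|$ successes that achieves this. In row $i$ and column $s$ of the diagram of $d$, record the sweep in which the job needing $d_i$ services is served at station $N+1-s$. The entries decrease weakly along rows and strictly down columns. Conversely, each such filling arises from exactly one set of successes. By the tableau formula for the Schur polynomial $s_d$,
\[
g_d(p)=s_d(p_1,\ldots,p_r)\prod_{i=1}^m\prod_{s=1}^{d_i}\nu_{N+1-s}+O(|p|^{|d|+1}).
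\]
The Schur polynomials with at most $r$ parts are linearly independent in $r$ variables. We can therefore solve (\ref{exp}) by induction on $|d|$. This expresses $\P(E_d)$ through the Taylor coefficients of $\Delta_N$ of order at most $|d|$, with coefficients that are continuous in the last $|d|$ rates.

Finally, for $k<N$ and $y\ge1$, the event
\[
\{Q_{N-k+1}\ge y,\ Q_{N-k+2}=x_2,\ldots,Q_N=x_k\}
\]
is one of the events $E_d$. For $y=0$ it prescribes only $k-1$ queues. Subtract the event with $y=x_1+1$ from the one with $y=x_1$, and use induction on $k$. This writes the required probability as a constant plus a fixed finite combination of the $\P(E_d)$.\qed
\end{proof}

\noindent\textbf{Proof of Theorem \ref{th}.}
Part (iii) was proved in Section~\ref{sec:tot}. Since $H_0''(\lambda)=2\sigma_N$, the definition of $b$ gives
\begin{equation}\label{db}
\frac hN\,\m(c_a)\,\partial_{\theta_i}b=\frac{\varepsilon_N}{N}\,\partial_{\theta_i}H_\theta''(\lambda)\quad\text{at }\theta=(0,0,p),\quad i=1,2.
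\end{equation}

For (ii), subtract (\ref{F}) at $\theta=0$ from (\ref{F}) at $\theta=(1/N,0,0)$. By Theorem~\ref{th:smooth} and (\ref{db}),
\begin{align*}
\E Q_{N+1}&=\frac\lambda{\nu_{N+1}-\lambda}+h\int_0^{1/N}\partial_{\theta_1}\tilde F(y,0,0)\,dy+O(N^{-\infty})\\
&=\frac\lambda{\nu_{N+1}-\lambda}+\varepsilon_N\frac{2\nu_{N+1}}{(\nu_{N+1}-\lambda)^3}+o(N^{-2/3}).
\end{align*}
As $\varepsilon_{N+1}-\varepsilon_N=O(N^{-5/3})$, this proves (ii).

For (i), compare $\theta=(0,0,p)$ with $\theta=(0,1/N,p)$ in the same way. We obtain
\[
\Delta_N(p)=J_p(\lambda)-h\int_0^{1/N}\partial_{\theta_2}\tilde F(0,y,p)\,dy+\mathcal R_N(p),
\]
where $\mathcal R_N=O(N^{-\infty})$ uniformly on $[0,\eta]^r$.

The function $\Delta_N$ is multilinear in the $rN$ coin probabilities and is bounded by $r$. So its derivatives of order $j$ are $O(N^j)$, and the same holds for $\mathcal R_N$. Approximate a derivative of $\mathcal R_N$ by a difference quotient whose step is a high power of $1/N$. This shows that every derivative of $\mathcal R_N$ is $O(N^{-\infty})$.

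We may now apply $\mathcal D$ from Lemma~\ref{lem:schur}. Put $f(z)=a_x+\mathcal DJ_p(z)$, which is a polynomial in $z$. Theorem~\ref{th:smooth} and (\ref{db}) give
\begin{equation}\label{fin}
\P\big((Q_{N-k+1},\ldots,Q_N)=x\big)=f(\lambda)+\varepsilon_Nf''(\lambda)+o(N^{-2/3}).
\end{equation}
The polynomial $f$ depends only on $x$ and the last $N_0$ rates. To identify it, hold these rates fixed and apply (\ref{fin}) to a Poisson input of any rate $z\in(0,\nu_-)$. By Jackson's theorem, the left side then equals $\pi_{N,x}(z)$. Letting $N\to\infty$ gives $f(z)=\pi_{N,x}(z)$. This proves (i).

It remains to find the sign of $\m$. Jackson's theorem and (iii) give $\m(1)=0$. By \cite{joh}, $\m(0)$ is $2^{-2/3}$ times the mean of the GOE Tracy--Widom law. This mean is $-1.2065\ldots$ \cite{bor}, so $\m(0)\approx-0.760$. The function $\m$ is convex, being the expectation of a supremum of affine functions. Hence $\m(c)\le(1-c)\m(0)<0$ for $0\le c<1$, and $\m(c)\ge(c-1)|\m(0)|>0$ for $c>1$.\hfill$\square$

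\section{Examples}\label{sec:ex}
For identical stations with load $\rho$, and for fixed $x\ge1$, Theorem~\ref{th} gives
\begin{align*}
\E Q_n&=\frac{\rho}{1-\rho}+\frac{\m(c_a)\,\rho^{2/3}}{3(1-\rho)}\,n^{-2/3}+o(n^{-2/3}),\\
\P(Q_n\ge x)&=\rho^x+\frac{\m(c_a)}6\,x(x-1)\rho^{x-4/3}(1-\rho)^2\,n^{-2/3}+o(n^{-2/3}).
\end{align*}
For equally spaced arrivals with a uniform random phase, $c_a=0$ and $\m(c_a)/3\approx-0.253$. For the line with breakdowns, $\m(c_a)\ge(c_a-1)|\m(0)|$, with $c_a$ given by (\ref{par}).

For general rates, the dependence between neighbouring stations satisfies
\[
\operatorname{Cov}\big(1_{\{Q_{n-1}>0\}},1_{\{Q_n>0\}}\big)=\frac{2\varepsilon_n}{\nu_{n-1}\nu_n}+o(n^{-2/3}).
\]
So if $c_a\neq1$, the last two stations are at total variation distance at least $cn^{-2/3}$ from every product distribution, for all large $n$.

\section{Conclusion}
We have found the leading term by which a long exponential line departs from product form at its downstream stations. For an input satisfying (A1) and (A2), this term depends only on the rate and the asymptotic index of dispersion. Global breakdowns with continuing arrivals leave a trace of exact order $n^{-2/3}$.

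Our expansion is proved for each fixed state and for the mean. We do not prove a matching upper bound in total variation. Coupling is allowed only in a fixed front cell. A line whose stations all share one processor, and networks with general routing, remain to be treated.

\appendix
\section{Derivation of the determinant}\label{app:det}
\textbf{Proof of Lemma \ref{lem:det}.}
Put $\psi(z)=\prod_i(\mu_i-z)$ and $\varphi_t(z)=e^{tz}\prod_\ell(1+p_\ell z)$. Consider a weighted walk on $\mathbb Z$. Its displacement has generating function $1+pz$ in a sweep with parameter $p$, and $e^{tz}$ in continuous time $t$. Define $I_if(y)=\sum_{y'\ge y}\mu_i^{y'-y}f(y')$, so that
\begin{equation}\label{I}
I_if(y)-\mu_iI_if(y+1)=f(y).
\end{equation}

At each of finitely many times, kill the particle system if $y_n$ is below a prescribed level. Kill the walk according to the same levels. Let $f_j(y)$ be the weight of the surviving walks that go from $j$ to $y$ by time $t$. We claim that the probability that the system survives and is at $y=(y_1>\cdots>y_n)$ equals
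\begin{equation}\label{schutz}
C(\mu)\,U(y)\prod_{i=1}^n\frac{\mu_i^{y_i}}{\varphi_t(\mu_i)},\qquad U(y)=\det\big[(I_{i+1}\cdots I_nf_j)(y_i)\big]_{1\le i\le n,\ 0\le j<n}.
\end{equation}

Initially $f_j=\delta_j$. The first and last rows then force $y_i=n-i$ for all $i$, and at this point the matrix is triangular and nonsingular. This fixes $C(\mu)$.

Killing below a level $a$ multiplies each $f_j$ by $1_{[a,\infty)}$. If $y_n<a$, the last row becomes zero. If $y_n\ge a$, no entry changes. So killing preserves (\ref{schutz}).

For a sweep, put $U^{(0)}=U$ and $U^{(i)}(y)=U^{(i-1)}(y)+pU^{(i-1)}(y-e_i)$. After particles $1,\ldots,i$ have been updated, $U$ in (\ref{schutz}) is replaced by
\[
U^{(i)}(y)\,(1+p\mu_{i+1})^{-1\{y_i=y_{i+1}+1\}}\prod_{l\le i}(1+p\mu_l)^{-1},
\]
where the middle factor is absent for $i=0$ and $i=n$. We check this by induction on $i$. A blocked particle $i$ stays with probability one, which cancels the middle factor of the previous step. So, apart from the common product, staying contributes $U^{(i-1)}(y)$. Jumping contributes $pU^{(i-1)}(y-e_i)$, unless $y_i=y_{i+1}+1$. In that case, (\ref{I}) and the vanishing of a determinant with two equal rows give $U^{(i-1)}(y-e_i)=\mu_{i+1}U^{(i-1)}(y)$. Hence $U^{(i-1)}(y)=U^{(i)}(y)/(1+p\mu_{i+1})$, as required.

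The function $U^{(n)}$ is the determinant for the updated $f_j$. Continuous time is the limit of many small sweeps. This proves (\ref{schutz}).

Now sum successively over $y_n,y_{n-1},\ldots,y_1$. Each sum telescopes by (\ref{I}), and its upper boundary term is proportional to the preceding row, or zero at the last step. Hence
\begin{equation}\label{mass}
\sum_{y_1>\cdots>y_n\ge a}U(y)\prod_i\mu_i^{y_i}=\det\big[(I_i\cdots I_nf_j)(a+n-i)\big]\prod_i\mu_i^{a+n-i}.
\end{equation}

(a) Without killing, $f_j=f_0(\cdot-j)$. Put $g=I_1\cdots I_nf_0$. By (\ref{I}) and row operations, $\P(L(t)\ge a)$ is a constant multiple of $(\prod_i\mu_i)^aT_n(a)$, where
\[
T_m(a)=\det[g(a+i-j)]_{0\le i,j<m}.
\]
The matrix $[g(i-j)]$ is totally nonnegative, because $g$ is a convolution of Bernoulli, Poisson and one-sided geometric sequences. The Desnanot--Jacobi identity therefore gives
\[
T_n(a)^2-T_n(a+1)T_n(a-1)=T_{n+1}(a)T_{n-1}(a)\ge0.
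\]

(b) Paths are nondecreasing, so the wall need only be checked at $-W$ and at its jump times. By continuity, we may assume that the $\mu_i$ are distinct. Take $a=0$ in (\ref{mass}). The entries are then the divided differences of $\sum_yf_j(y)z^y$ at $\mu_i,\ldots,\mu_n$.

Let $\varphi_{t_0+W}(z)k_j(z)$ be the generating function of the final position of the walks from $j$ that fall below $\omega-k$. Note that $k_j=0$ for all large $j$. Comparing with the case without killing, we see that the survival probability is
\[
\frac{\det[\mu_i^j-k_j(\mu_i)]}{\det[\mu_i^j]}=\det\big[\delta_{ii'}-\Pi_{\mu_{i'}}(\ell_i)\big]_{1\le i,i'\le n}.
\]
Here $\Pi_z$ is the linear functional that sends $\zeta^j$ to $k_j(z)$, and
\[
\ell_i(\zeta)=\frac{\psi(\zeta)}{\psi'(\mu_i)(\zeta-\mu_i)}=-\sum_{l\ge0}\frac{\zeta^l\psi(\zeta)}{\psi'(\mu_i)\mu_i^{l+1}}
\]
are the Lagrange polynomials. Only finitely many $l$ contribute. Since $\det(I-PQ)=\det(I-QP)$, the probability equals $\det(I-\K')$, with
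\[
\K'(l,l')=\frac1{2\pi i}\oint\frac{\Pi_z(\zeta^l\psi)}{z^{l'+1}\psi(z)}\,dz.
\]
The contour runs clockwise around the $\mu_i$.

On the window, the weight of a displacement $d$ is $e^{2\lambda W}\lambda^{-d}$ times its probability under $S$. A walk that is at $x+S(t)$ at time $t_0+t$ falls below $\omega-k$ exactly when $x<M-k$. Apply Cauchy's formula to its position at time $t_0-W$. For $|\zeta|<|z|$ this gives
\begin{multline*}
\Pi_z(\zeta^l\psi)=\frac{e^{2\lambda W}}{\varphi_{t_0+W}(z)}\oint\frac{d\zeta}{2\pi i\zeta}\,\zeta^l\psi(\zeta)\varphi_{t_0-W}(\zeta)\\
\times\E\sum_{x<M-k}\Big(\frac z\zeta\Big)^{x+S(-W)}\Big(\frac z\lambda\Big)^{S(W)-S(-W)}.
\end{multline*}
Sum the geometric series, and put $\zeta=\lambda e^u$ and $z=\lambda e^v$. By (\ref{G}),
\[
(\psi\varphi_{t_0})(\lambda e^u)=(\psi\varphi_{t_0})(\lambda)\,e^{G(u)+x_0u}.
\]
It follows that $\K'(l,l')=\lambda^{l-l'}\K(l,l')$. Only finitely many rows are nonzero, so the two determinants agree.\hfill$\square$

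\section{Analysis of the kernel}\label{app:ker}
\textbf{Proof of Lemma \ref{lem:ker}.}
\emph{The contours.} With $z=\lambda e^u$, the contribution $G_\nu$ of one station of rate $\nu$ to $G$ satisfies
\[
\frac{dG_\nu}{dz}=-\frac{\nu(z-\lambda)^2}{(\nu-\lambda)^2z(\nu-z)},\qquad G_\nu=-\frac{\lambda^2\nu}{3(\nu-\lambda)^3}u^3+O(u^4).
\]
We describe the upper halves of two loops through $\lambda$. The lower halves are their reflections.

The inner loop leaves $\lambda$ along a short segment in the direction $e^{2\pi i/3}$. On this segment $\re G_\nu\le-c|u|^3$. The loop then follows a circle $|z|=\text{const}<\lambda$ to the negative axis. On this arc,
\[
\frac{d\re G_\nu}{d\arg z}=\nu\,\im z\,\big(|\nu-z|^{-2}-(\nu-\lambda)^{-2}\big)\le0.
\]

The outer loop follows the ray $z=\lambda+ye^{i\pi/4}$. On it, $dG_\nu/dy$ is a positive multiple of $e^{-i\pi/4}/(z(\nu-z))$. This number has positive real part, because $0\le\arg z<\pi/4$ and $-3\pi/4<\arg(\nu-z)\le0$. So $\re G_\nu$ increases along the ray, and it is at least $c|u|^3$ near $\lambda$. We close the loop by a vertical segment far to the right. On this segment $\re G_\nu\ge1$, since
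\[
\re G_\nu=\log|\nu-z|+\frac{\nu\re z-\lambda^2\log|z|}{(\nu-\lambda)^2}+\text{const}.
\]

Thus $\re G_\nu\le-c|u|^3$ on the whole inner loop, and $\re G_\nu\ge c|u|^3$ on the whole outer loop. These bounds are uniform for $\nu\in[\nu_-,\nu_+]$ and for $\lambda$ in a compact subinterval of $(0,\nu_-)$. If $\eta_0$ is small, the terms of $G$ that depend on $\theta$ are analytic near the loops and are $O(\eta_0N|u|^3)$. They can therefore be absorbed.

Finally, translate the logarithmic images of the two loops by $-1/h$ and $+1/h$, respectively. Since $|G'(u)|\le CN|u|^2$, this changes $G$ by $O(1+h^2|u|^2)$. We obtain bounded contours such that
\begin{equation}\label{steep}
\begin{aligned}
\re u&\le-1/h,&\re G(u)&\le C-c|hu|^3&&\text{on }\Gamma_-,\\
\re v&\ge1/h,&\re G(v)&\ge-C+c|hv|^3&&\text{on }\Gamma_+.
\end{aligned}
\end{equation}
The part of either contour within distance $s$ of the origin has length at most $Cs$. The bounds (\ref{steep}) also hold for the function $G^*$ of the homogeneous line.

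\emph{The trace norm.} Put $\varrho=|u|+|v|$ and $S^*=\sup_{|t|\le W}|\bar S(t)|$. Then $|M|\le Rh+S^*$. Since $\varrho$ is bounded, Doob's inequality gives $\E e^{2\varrho S^*}\le Ce^{C\varrho^2W}$. Hence
\[
|\Xi(u,v)|\le C\exp\big(CR(h\varrho+h^2\varrho^2)\big).
\]
Also $|e^{v-u}-1|\ge2/h$. Write
\[
\K=\iint w(u,v)\,\alpha_u\otimes\alpha_{-v}\,dv\,du,\qquad\alpha_u=(e^{lu})_{l\ge0},
\]
where $\|\alpha_u\|$ and $\|\alpha_{-v}\|$ are at most $C\sqrt h$. For $|\kappa|\le4R$, the bounds above and Young's inequality give
\begin{equation}\label{w}
|w(u,v)|\le h\exp\big(CR^3-c|hu|^3-c|hv|^3\big).
\end{equation}
For every real $\kappa\ge0$, the same bound holds with an additional factor $e^{-2\kappa}$.

Integration in $u$ and $v$ contributes a factor $h^{-2}$. So $\K$ is analytic in $(\theta,\kappa)$ as a trace class operator. We have $\|\K\|_1\le e^{CR^3}$ for $|\kappa|\le 4R$, and $\|\K\|_1\le e^{CR^3-2\kappa}$ for $\kappa\ge0$. Part (b) now follows from the standard inequality \cite{sim}
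\begin{equation}\label{lip}
|\det(I-\K)-\det(I-\K^*)|\le\|\K-\K^*\|_1\,e^{1+\|\K\|_1+\|\K^*\|_1},
\end{equation}
valid for any two trace class operators $\K$ and $\K^*$.

For (c), the cubic coefficients of $G$ and $G^*$ differ by $O(1)$. Hence
\[
|G(u)-G^*(u)|\le C|u|^3+CN|u|^4\le C(1+|hu|)^4/h.
\]
Changing $\kappa$ by at most $1/h$ changes the exponent in (\ref{K}) by at most $\varrho$. Now use $|e^a-e^{a'}|\le|a-a'|\max(|e^a|,|e^{a'}|)$ together with (\ref{w}). The two kernels differ by at most $C_R/h$ in trace norm, and (\ref{lip}) gives (c).

\emph{The singular values.} For $d\geq1$, let $V_d$ be the span of the sequences $l\mapsto l^j1\{l\le d^{1/3}h\}$ with $0\le j<d$. We claim that
\[
\operatorname{dist}(\alpha_u,V_d)\le C\sqrt h\,\exp\big(|hu|-d^{1/3}\big),\qquad u\in\Gamma_-.
\]
This is clear if $|hu|\ge d^{1/3}$. Otherwise, the part of $\alpha_u$ with $l>d^{1/3}h$ has norm at most $C\sqrt h\,e^{-d^{1/3}}$. For the remaining $l$, the Taylor polynomial of $e^{lu}$ of degree $d-1$ has error at most $|lu|^d/d!\le d^{2d/3}/d!$. This proves the claim.

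By (\ref{w}), the singular values of $\K$ therefore satisfy $s_{d+1}\le\exp(CR^3-d^{1/3})$. Only $O(R^9)$ of these bounds exceed $\exp(-d^{1/3}/2)$. So
\[
|\det(I-\K)|\le\prod_{d\ge1}(1+s_d)\le\exp(CR^{12}),
\]
which is (a).\hfill$\square$

\section{On the location of the supremum}\label{app:tail}
\textbf{Proof of Lemma \ref{lem:tail}.}
\emph{The lower tail.} By Lemma~\ref{lem:weak} with $R=0$, the variables $Z_0=Y(0)$ are tight. Hence, for a suitable $C$, the probability $\P(L(t_0)\ge k)$ is at least $2/3$ at $k=\lfloor x_0-Ch\rfloor$ and at most $1/3$ at $k=\lceil x_0+Ch\rceil$. By the log-concavity in Lemma~\ref{lem:det}(a),
\begin{equation}\label{low}
\P(Z_0\le-y)\le Ce^{-cy},\qquad y\ge0.
\end{equation}

We next show that the positive part of $\Theta=\sup_s(Y(s)+|s|)$ has bounded moments of each order. Write $H=H_\theta$ and $t=t_0+h^2s$, so that
\[
hY(s)=\lambda t-H(\lambda)-L(t).
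\]

\emph{Times near $t_0$.} We have $cN\le H''\le CN$ on a fixed neighbourhood of $\lambda$. So there is $\delta_1>0$, independent of $\eta$, with the following property. For each integer $i$ with $|i|h^2\le\delta_1N$, the equation $H'(\lambda_i)=t_0+ih^2$ has a solution in this neighbourhood, and $c|i|/h\le|\lambda_i-\lambda|\le C|i|/h$. Put
\[
\Theta_i=h^{-1}\sup_{|s-i|\le1}\{\lambda_it-H(\lambda_i)-L(t)\}.
\]
Apply Lemmas~\ref{lem:det}(b) and \ref{lem:ker}(b) with $\lambda_i$ in place of $\lambda$, with $W=h^2$, and with the wall $t'\mapsto\lfloor\lambda_it'\rfloor$. They give $\P(\Theta_i>y)\le Ce^{-2y}$ for $y\geq0$.

For $|s-i|\le1$, Taylor's formula at $\lambda_i$ gives
\[
[\lambda_it-H(\lambda_i)]-[\lambda t-H(\lambda)]\ge cN(\lambda_i-\lambda)^2-h^2|\lambda_i-\lambda|\ge(ci^2-C|i|)h.
\]
So $Y(s)+|s|\le\Theta_i-ci^2+C$ on this interval, after adjusting the constants. A union bound over $i$ gives a uniform exponential tail for the supremum over $|t-t_0|\le\delta_1N$.

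\emph{Times far from $t_0$.} Let $|t-t_0|\ge\delta_1N$. Put $\lambda'=\lambda\pm\delta$, where $\delta$ is small and the sign is that of $t-t_0$. Feed the same line with an independent Poisson input $A'$ of rate $\lambda'$, and let $X'$ be its population before the sweeps. By (\ref{var}), $L(t)\ge A'(t)-X'$. By Jackson's theorem, $X'$ is a sum of independent geometric variables, and $\E X'\le H(\lambda')+r\eta N$.

For fixed $\delta_2>0$, the variable
\[
V=\sup_{t\ge0}\{(\lambda'-\delta_2)t-A'(t)\}+X'-\E X'
\]
satisfies $\|V\|_q\le C_q\sqrt N$. Taylor's formula at $\lambda$ gives
\[
-hY(s)\ge\delta|t-t_0|-C\delta^2N-\delta_2t-r\eta N-V.
\]
In this range, both $N$ and $t$ are at most a constant multiple of $|t-t_0|$. Choose first $\delta$, and then $\delta_2$ and $\eta$, so small that the right side is at least $\delta|t-t_0|/2-V$. For large $N$ we then have
\[
Y(s)+|s|\le(V-\delta\delta_1N/4)/h.
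\]
All moments of the positive part of this bound tend to zero. This proves the claim about $\Theta$.

\emph{The input.} By (\ref{wall}) and a dyadic decomposition, $\Theta'=\sup_s(|\bar A(s)|-|s|/2)$ also has bounded moments of each order. For all $s$,
\[
Y(s)+\bar A(s)\le\Theta+\Theta'-|s|/2.
\]
Therefore $Z_0\le Z\le\Theta+\Theta'$, and $Z=Z_R$ unless $\Theta+\Theta'-Z_0\ge R/2$. Together with (\ref{low}), this gives both assertions.\hfill$\square$

\begin{thebibliography}{99}
\bibitem{bor} Bornemann, F.: On the numerical evaluation of distributions in random matrix theory: a review. Markov Process. Related Fields \textbf{16}, 803--866 (2010)
\bibitem{bbf} Borodin, A., Bufetov, A., Ferrari, P.L.: TASEP with a moving wall. arXiv:2111.02530 (2021)
\bibitem{cgtv} Chen, C.-F., Garza-Vargas, J., Tropp, J.A., van Handel, R.: A new approach to strong convergence. arXiv:2405.16026 (2024)
\bibitem{cfs} Chhita, S., Ferrari, P.L., Spohn, H.: Limit distributions for KPZ growth models with spatially homogeneous random initial conditions. Ann. Appl. Probab. \textbf{28}, 1573--1603 (2018)
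\bibitem{clw} Corwin, I., Liu, Z., Wang, D.: Fluctuations of TASEP and LPP with general initial data. Ann. Appl. Probab. \textbf{26}, 2030--2082 (2016)
\bibitem{dw} Dieker, A.B., Warren, J.: Determinantal transition kernels for some interacting particles on the line. Ann. Inst. H. Poincar\'e Probab. Statist. \textbf{44}, 1162--1172 (2008)
\bibitem{dim} Dimitriou, I.: Stationary analysis of a tandem queue with coupled processors subject to global breakdowns. arXiv:1903.02797 (2019)
\bibitem{gw} Glynn, P.W., Whitt, W.: Departures from many queues in series. Ann. Appl. Probab. \textbf{1}, 546--572 (1991)
\bibitem{joh} Johansson, K.: Discrete polynuclear growth and determinantal processes. Comm. Math. Phys. \textbf{242}, 277--329 (2003)
\bibitem{km} Krug, J., Meakin, P.: Universal finite-size effects in the rate of growth processes. J. Phys. A \textbf{23}, L987--L994 (1990)
\bibitem{mqr} Matetski, K., Quastel, J., Remenik, D.: The KPZ fixed point. Acta Math. \textbf{227}, 115--203 (2021)
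\bibitem{mik} Mikou, N.: A two-node Jackson's network subject to breakdowns. Stochastic Models \textbf{4}, 523--552 (1988)
\bibitem{mp} Mountford, T., Prabhakar, B.: On the weak convergence of departures from an infinite series of $\cdot/M/1$ queues. Ann. Appl. Probab. \textbf{5}, 121--127 (1995)
\bibitem{rs} R\'akos, A., Sch\"utz, G.M.: Bethe ansatz and current distribution for the TASEP with particle-dependent hopping rates. Markov Process. Related Fields \textbf{12}, 323--334 (2006)
\bibitem{res} Resing, J., \"Ormeci, L.: A tandem queueing model with coupled processors. Oper. Res. Lett. \textbf{31}, 383--389 (2003)
\bibitem{sch} Sch\"utz, G.M.: Exact solution of the master equation for the asymmetric exclusion process. J. Stat. Phys. \textbf{88}, 427--445 (1997)
\bibitem{sim} Simon, B.: Trace Ideals and Their Applications, 2nd edn. American Mathematical Society (2005)
\bibitem{sw} Suresh, S., Whitt, W.: The heavy-traffic bottleneck phenomenon in open queueing networks. Oper. Res. Lett. \textbf{9}, 355--362 (1990)
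\bibitem{vin} Vinod, B., Altiok, T.: Approximating unreliable queueing networks under the assumption of exponentiality. J. Oper. Res. Soc. \textbf{37}, 309--316 (1986)
\bibitem{qna} Whitt, W.: The queueing network analyzer. Bell System Tech. J. \textbf{62}, 2779--2815 (1983)
\end{thebibliography}
\end{document}
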